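# Exact Linear Programming in O(n log nΓ) Pivots, with an Application to the Markov Decision Problem at Any Discount Rate

Claude

*Autonomous unpublished manuscript*

We give a deterministic pivoting method for linear programs with $n$ variables and $m$ equations. If some optimal solution has all its nonzero entries in a given interval $[1,\Gamma]$, the method finds an *exact* optimum in at most $50\,n\ln(4n\Gamma)$ pivots, for arbitrary real data. A pivot is one ratio test and one rank-one update, so it costs the same as a simplex pivot. For the Markov decision problem (MDP) with discount rate $\gamma$, this gives $O(n\log\frac{n}{1-\gamma})$ pivots, against the $O(\frac{mn}{1-\gamma}\log\frac{m}{1-\gamma})$ proved for the simplex method by Ye (2011). With fast matrix multiplication the total work is $O(n^{2.53}\log n\Gamma)$, which is subcubic. We also solve general linear programs of circuit imbalance at most $\kappa$, with arbitrary real costs and right-hand sides, by a randomized algorithm in $O(mn^{2.53}\log n\kappa)$ operations. This improves the $O(mn^{\omega+1+o(1)}\log n\kappa)$ bound of Dadush, Natura and Végh (2020) for Tardos's theorem.

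Key words: Linear Programming, Pivoting Method, Markov Decision Problem, Circuit Imbalance, Strongly Polynomial Time

MSC Subject Classification: Primary: 90C05, 90C40; Secondary: 68Q25

---

## 1. Introduction

A discounted Markov decision problem has $m$ states and $n$ actions, each action belonging to one state. Action $j$ incurs a cost $c_j$ and sends the process to a random state, distributed as column $j$ of a column stochastic matrix $P$. A policy selects one action in each state. The goal is a policy that minimizes the expected total cost, discounted at rate $0\le\gamma<1$.

This problem is a linear program (LP) in standard form,

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge 0, \tag{1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$. For the MDP, $b$ is the all-ones vector $e$ and $A=E-\gamma P$, where $E_{ij}$ is 1 if action $j$ belongs to state $i$ and 0 otherwise.

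Ye [22] proved that the simplex and policy-iteration methods are strongly polynomial on this LP when $\gamma$ is fixed. His argument rests on one fact: a basic variable always lies between $1$ and $m/(1-\gamma)$. We ask how quickly an LP can be solved from that fact alone, and we assume it only for a single optimal solution.

**Definition 1.1** *Problem (1) has* range $\Gamma\ge1$ *if some optimal solution $x^*$ satisfies*

$$x_j^*=0\quad\text{or}\quad 1\le x^*_j\le\Gamma,\qquad j=1,\dots,n. \tag{2}$$

The number $\Gamma$ is part of the input. No feasible point is given, and degeneracy is allowed. For example, every solvable LP (1) with integral vertices bounded by $\Gamma$ has range $\Gamma$, whatever its objective. We count arithmetic operations and comparisons on real numbers, and we assume $n\ge 2$. The exponent of matrix multiplication is denoted by $\omega$.

## 2. Literature and Complexity

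Write $H=1/(1-\gamma)$. The first strongly polynomial algorithm for fixed $\gamma$ was the interior-point method of Ye [21]. The bounds of [22] were sharpened by Hansen, Miltersen and Zwick [10] and by Scherrer [17], to $O(nH\log 2H)$ policy iterations and $O(mnH\log 2H)$ simplex pivots. Graur, Sidford and Tu [9] recently accelerated exact solution by reducing it to repeated policy evaluations and approximate solves.

Beyond MDPs, Kitahara and Mizuno [12] extended Ye's simplex analysis to LPs in which all vertices satisfy (2), with a bound that is at least linear in $\Gamma$. Chubanov [2] showed, by projection and rescaling, that an assumption like (2) on a single optimal solution gives a running time polynomial in $n$ and $\log\Gamma$. Polynomiality under (2) is therefore known, and our subject is its price.

For general LPs, Tardos [18] and Vavasis and Ye [20] obtained running times that depend only on $A$; see also [6]. The best such bound that we know is $O(mn^{\omega+1+o(1)}\log n\kappa)$, due to Dadush, Natura and Végh [7]. Here $\kappa$ is the circuit imbalance defined in Section 6. A 2026 preprint of OpenAI, described in [4], gives a strongly polynomial algorithm for all LPs. Its exponent is very large: the query bound for its search routine has degree 60 in the dimension.

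Approximate solutions are much cheaper, and can be found in matrix multiplication time [3, 23]. The exact methods lose because they pay separately for each variable they eliminate. The optimal reduced costs can lie at about $n$ unrelated scales, and each scale costs a new phase with at least one new linear system. For an MDP with a bounded number of actions per state, the resulting operation counts are as follows, up to constant factors and $o(1)$ terms in exponents involving $\omega$.

| Simplex [22, 17] | Policy iteration [17] | Interior point [21] | Elimination with approximate solves [9, 23] | This paper |
|---|---|---|---|---|
| $m^4H\log 2H$ | $m^{\omega+1}H\log 2H$ | $m^4\log mH$ | $m^{\omega+1}\,\mathrm{polylog}(mH)$ | $m^{2.53}\log mH$ |

The earlier bounds in the table would be at least cubic even if $\omega=2$.

In this paper, a single potential function pays for all the eliminations together. We prove that an LP of range $\Gamma$ is solved exactly in

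$$O(n\log n\Gamma)$$

pivots (Theorem 4.1). Each pivot takes $O(mn)$ operations, or $O(n^{1.53})$ amortized operations with fast matrix multiplication (Theorem 5.1). Even with classical linear algebra, an MDP with boundedly many actions per state is solved within a factor $O(\log mH)$ of the cost of evaluating *one* policy by Gaussian elimination. Theorem 6.1 gives the improvement on [7] for general LPs.

Several ingredients are borrowed. Updating a scaling lazily, one coordinate at a time, is due to Karmarkar [11]. Vaidya [19], Gonzaga [8] and Mizuno [14] used it to solve LPs of total bit size $L$ with $O(nL)$ rank-one updates. Discarding a variable once it is known to be less than one comes from [21, 22, 2]. What is new is an update count that is nearly linear in $n$ and independent of the numbers in $A$, $b$ and $c$, together with exact termination.

## 3. Preliminaries and Formulations

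### 3.1 MDP properties

The first statement of the following lemma is contained in [22, Lemma 3.1].

**Lemma 3.1** *The LP of a discounted MDP has range $m/(1-\gamma)$. If $x$ is any optimal solution, then every state has an action with $x_j>0$, and every policy consisting of such actions is optimal.*

Proof. The basic solution of a policy $\pi$ has basic part $\sum_{t\ge0}\gamma^tP_\pi^te$. Its entries are at least one and sum to $m/(1-\gamma)$. Taking $\pi$ optimal gives (2).

An optimal $x$ satisfies $Ex=e+\gamma Px\ge e$, so each state has an action in the support of $x$. The basic solution of a policy chosen from that support is complementary to an optimal dual solution, and is therefore optimal. □

### 3.2 The pivoting method

For use in Section 6 we allow a list of objectives $c^1,\dots,c^q$, with $q\le n+1$, to be minimized lexicographically. In that case $x^*$ in (2) denotes a lexicographic optimum. For (1) itself, $q=1$.

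Put $M=8n^2\Gamma$. The method maintains a set $R\subseteq\{1,\dots,n\}$ of *live* indices and the index $k$ of the current objective. For each $j\in R$ it keeps a *price* $s_j$ and an *anchor* $w_j>0$ with

$$\tfrac12w_j\le s_j\le\tfrac32w_j. \tag{3}$$

We call $j$ *tight* if one of these two inequalities is an equality. Prices and anchors determine a primal point

$$x_j=\frac{3w_j-2s_j}{w_j^2}\quad(j\in R),\qquad x_j=0\quad(j\notin R). \tag{4}$$

By (3) we have $x\ge0$, although $Ax=b$ may fail.

Let $A_R$ consist of the live columns, let $\mathcal L\subseteq\mathbf R^R$ be its row space, and let $W=\mathrm{diag}(w_j^{-2}:j\in R)$. Adding a vector $u$ to $s$ subtracts $2Wu$ from $x_R$. The method uses two directions, the *correction* $p$ and the *reduced cost* $r$, defined by

$$p\in\mathcal L,\quad 2A_RWp=Ax-b; \tag{5}$$

$$r\in c^k_R+\mathcal L,\quad A_RWr=0. \tag{6}$$

The matrices $A_R$ and $A_RWA_R^T$ have the same column space. Hence $r$ always exists, and $p$ exists whenever $b$ lies in that space. Both are unique, because $u\in\mathcal L$ and $A_RWu=0$ imply $u^TWu=0$.

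**The method.** Start with $R=\{1,\dots,n\}$, $k=1$ and $s=w=e/\Gamma$.

1. *(Correction.)* Move the prices along $s+tp$, from $t=0$ to $t=1$. If some index is tight at some $t\in[0,1]$, stop at the first such $t$ and go to Step 3. Otherwise go to Step 2.
2. *(Descent.)* If $r=0$ and $k=q$, output $x$ and halt. If $r=0$ and $k<q$, increase $k$ by one and repeat Step 2. If $r\ne0$, move the prices along $s+tr$, $t\ge0$, until some index is tight, and go to Step 3.
3. *(Pivot.)* Choose any tight index $j$ and set $w_j:=s_j$. If now $w_j\ge M$, delete $j$ from $R$. Go to Step 1.

Each move is an ordinary ratio test. The move in Step 2 is finite because $r\ne0$, and its endpoint depends only on the direction of $r$. The method thus crosses a gap between two scales of the cost vector in one move, however wide the gap is.

## 4. The Pivot Bound

Fix an optimal solution $x^*$ satisfying (2), and define

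$$h(z)=z^2-z+\ln(1+z),\qquad -\tfrac12\le z\le\tfrac12.$$

**Lemma 4.1** *The function $h$ is nonnegative, $h(0)=0$, and $h(\pm\frac12)>\frac1{18}$.*

Proof. The derivative $h'(z)=z(1+2z)/(1+z)$ is nonpositive on $[-\frac12,0]$ and nonnegative on $[0,\frac12]$. Moreover, $h(-\frac12)=\frac34-\ln2>0.056$ and $h(\frac12)=\ln\frac32-\frac14>0.15$. □

Our potential is

$$\Phi=\sum_{j\in R}\left[x_j^*s_j+\ln\frac{2M}{s_j}+h\!\left(\frac{s_j}{w_j}-1\right)\right]. \tag{7}$$

The first two terms form a dual logarithmic barrier. The third makes $\Phi$ quadratic in $s$ while the anchors are fixed. Indeed, with $z_j=s_j/w_j-1$,

$$\frac{\partial\Phi}{\partial s_j}=x^*_j-\frac1{s_j}+\frac{2z_j-1}{w_j}+\frac1{s_j}=x_j^*-x_j. \tag{8}$$

After each completed pivot, every live anchor is less than $M$. By (3), every live price is therefore less than $2M$ at all times. Thus *all three terms of every summand in (7) are nonnegative.*

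**Lemma 4.2** *Suppose that $R$ contains the support of $x^*$. Then $p$ exists, and the moves in Steps 1 and 2 do not increase $\Phi$. If the method halts, its output is optimal.*

Proof. Since $b=A_Rx_R^*$, the correction exists. Write $p=A_R^Ty$, and let $x(t)$ be the point (4) at prices $s+tp$. By (5),

$$Ax(t)-b=(1-t)(Ax-b)=2(1-t)A_RWp.$$

By (8), for $0\le t\le1$,

$$\frac{d\Phi}{dt}=(x^*_R-x_R(t))^Tp=(b-Ax(t))^Ty=-2(1-t)\,p^TWp\le0.$$

Step 2 is reached only after $t=1$, so there $Ax=b$. Now let $x(t)$ be the point (4) at prices $s+tr$. By (6) it satisfies $Ax(t)=b$, and by (3) it is nonnegative throughout the move. Hence it is feasible.

For each $l<k$, we had $c_R^l\in\mathcal L$ when the method left objective $l$. Deleting indices preserves this property. Since $A_R(x^*_R-x_R(t))=0$, the objectives $c^1,\dots,c^{k-1}$ take the same values at $x(t)$ as at $x^*$. The optimality of $x^*$ then gives

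$$\frac{d\Phi}{dt}=(x^*_R-x_R(t))^Tr=(c^k)^T(x^*-x(t))\le0.$$

When the method halts, $x$ is feasible and $c^l_R\in\mathcal L$ for all $l$. So every objective has the same value at $x$ as at $x^*$. □

**Lemma 4.3** *Each pivot decreases $\Phi$ by more than $1/18$. If $\Phi<M$ before a pivot that deletes $j$, then $x_j^*=0$.*

Proof. Resetting the anchor replaces $h(\pm\frac12)$ by $h(0)$ in (7) and changes nothing else. A deletion then removes a nonnegative summand. This proves the first claim, by Lemma 4.1.

If $j$ is deleted, then $s_j\ge M$. All terms of (7) are nonnegative, so

$$x_j^*M\le x_j^*s_j\le\Phi<M.$$

Hence $x_j^*<1$, and (2) gives $x^*_j=0$. □

We can now prove the main result.

**Theorem 4.1** *On an LP of range $\Gamma$ with arbitrary real data, the method outputs an exact optimal solution after at most $50\,n\ln(4n\Gamma)$ pivots.*

Proof. Initially $x_j^*s_j\le1$, the terms involving $h$ vanish, and $2M/s_j=(4n\Gamma)^2$. Since $1+2\ln u<2u$ for $u>0$, the initial potential satisfies

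$$\Phi_0\le n\bigl(1+2\ln(4n\Gamma)\bigr)<8n^2\Gamma=M.$$

By induction with Lemmas 4.2 and 4.3, the set $R$ always contains the support of $x^*$, and $\Phi$ never increases. As $\Phi\ge0$, there are at most $18\Phi_0\le50\,n\ln(4n\Gamma)$ pivots. Every pass through the method ends by pivoting or halting. So it halts, and by Lemma 4.2 its output is optimal. □

Lemma 3.1 gives the following consequence.

**Corollary 4.1** *For every discount rate $0\le\gamma<1$, the method finds an optimal policy of an MDP with $m$ states and $n$ actions in at most $50\,n\ln\frac{4mn}{1-\gamma}$ pivots.*

## 5. Arithmetic Complexity

Given $p$ and $r$, the ratio tests and the updates of $s$ and $x$ take $O(n)$ operations. It remains to maintain the two directions.

For $i\in R$, let $\sigma^i$ be the unique vector in $\mathcal L$ with $A_RW\sigma^i=a_i$. The number $W_{jj}\sigma^j_j$ is a diagonal entry of the orthogonal projector onto $W^{1/2}\mathcal L$, so it lies in $[0,1]$.

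A pivot on $j$ replaces $W$ by $W'=W+\varepsilon e_je_j^T$, where $e_j$ is a unit vector. Here $\varepsilon>-W_{jj}$ if $j$ stays live, and we take $\varepsilon=-W_{jj}$ if $j$ is deleted. Thus $1+\varepsilon\sigma_j^j>0$, except when $j$ is deleted and $W_{jj}\sigma_j^j=1$. We call that exception a *singular deletion*.

**Lemma 5.1** *(i) Suppose that $1+\varepsilon\sigma^j_j>0$. For any $u\in\mathbf R^R$, the vector*

$$u'=u-\frac{\varepsilon u_j}{1+\varepsilon\sigma_j^j}\,\sigma^j \tag{9}$$

*satisfies $u'-u\in\mathcal L$ and $A_RW'u'=A_RWu$.*

*(ii) In a singular deletion, $a_j$ is not in the span of the other live columns. If $A_RWu$ is in that span, then $u_j=0$.*

Proof. Write $u'=u-\theta\sigma^j$. Then

$$A_RW'u'=A_RWu+\bigl(-\theta+\varepsilon u_j-\varepsilon\theta\sigma_j^j\bigr)a_j,$$

and the coefficient of $a_j$ vanishes for the value of $\theta$ in (9). This proves (i).

If the $j$th diagonal entry of the projector is one, then $e_j\in\mathcal L$. So some $y$ has $y^Ta_j=1$ and $y^Ta_i=0$ for all other live $i$. Both claims in (ii) follow, the second from $W_{jj}u_j=y^TA_RWu=0$. □

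We use the following bound of Le Gall and Urrutia [13]: an $n\times\lceil n^{0.53}\rceil$ matrix and an $\lceil n^{0.53}\rceil\times n$ matrix can be multiplied in $O(n^{2.06})$ operations. The delayed updates in the next proof follow Sankowski [16].

**Theorem 5.1** *An LP of range $\Gamma$, with up to $n+1$ lexicographic objectives, can be solved exactly and deterministically in*

$$O\bigl(\min\{mn^2,\ n^{2.53}\}\cdot\log n\Gamma\bigr)$$

*arithmetic operations. For a discounted MDP one may take $\Gamma=m/(1-\gamma)$.*

Proof. There are $O(n\log n\Gamma)$ pivots and at most $n$ changes of objective.

*First bound.* We compute the inverse of $A_RWA_R^T$ once, in $O(m^2n)$ operations. After each pivot we update it by the Sherman–Morrison formula, whose denominator is $1+\varepsilon\sigma_j^j$.

At a singular deletion we instead leave the term $W_{jj}a_ja_j^T$ in the matrix, which therefore stays nonsingular. Such a column remains outside the span of all other columns in the matrix, and $x_j=x_j^*=0$ from then on. As in Lemma 5.1(ii), the solutions of (5) and (6) with these columns retained vanish on them. Their restrictions to $R$ are thus $p$ and $r$. Each pivot or change of objective costs $O(mn)$ operations.

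*Second bound.* Let $T$ be the tableau whose columns are the vectors $\sigma^i$, $i\in R$, and the reduced costs (6) of all $q$ objectives. It has $O(n)$ rows and columns. The initial $T$ and $p$ are computed in $n^{\omega+o(1)}=O(n^{2.53})$ operations.

We store $p$ explicitly. A move of length $t$ in Step 1 multiplies it by $1-t$, and it stays zero in Step 2. A pivot on $j$ changes only the coordinate $x_j$ of $x$, say by $\Delta$. We first add $\frac12\Delta\sigma^j$ to $p$, which restores (5) for the old matrix $W$. We then apply (9) to $p$ and to every column of $T$. If $j$ is deleted, we also discard coordinate $j$ and the column $\sigma^j$. By Lemma 5.1(i), all these vectors again satisfy their defining equations.

At a singular deletion we omit (9). Then $x_j=x_j^*=0$, so $Ax-b$ lies in the span of the remaining columns. By Lemma 5.1(ii), the discarded coordinate of every retained vector is zero, and the defining equations again hold.

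A pivot thus subtracts from $T$ at most a multiple of the product of one of its columns with one of its rows. We store $T=T_0-UV^T$, and append one column to each of $U$ and $V$ per update. When they reach $\lceil n^{0.53}\rceil$ columns, we subtract $UV^T$ from $T_0$ in $O(n^{2.06})$ operations and empty them. Reading a row or a column of $T$ costs $O(n^{1.53})$, and each pivot or change of objective reads a bounded number of them. The amortized cost of each is $O(n^{1.53})$. □

**Remark 5.1** A small modification keeps all numbers of polynomial size when the data are rational and $\Gamma$ is an integer. Let $\eta=1/(108M)$. After each pivot, round every ratio $s_i/w_i$ to a nearest multiple of $\eta$, using binary search. This preserves (3). By (8) and the bounds $w_i\le2s_i$ and $0\le x_i\le 2/w_i$, it raises $\Phi$ by at most

$$\eta\sum_{i\in R}(w_ix_i^*+2)\le\eta(2\Phi+2n)\le 3M\eta=\tfrac1{36}.$$

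So Theorem 4.1 holds with twice the bound. Each anchor is $1/\Gamma$ times a product of at most one factor $\frac12$ or $\frac32$ per pivot. In the first implementation, all other numbers come from the anchors, the rounded prices and the data by solving linear systems and performing at most two ratio tests. The method is therefore strongly polynomial in the Turing model whenever $\log\Gamma$ is polynomial in $n$.

## 6. Extensions and Remarks

### 6.1 Arbitrary right-hand sides

We now drop assumption (2). The *circuit imbalance* of $A$ is the largest absolute value of an entry of a simplex tableau $A_B^{-1}A$, over all bases $B$. Let $\kappa\ge1$ be a known upper bound on it. For a totally unimodular matrix, $\kappa=1$.

A *circuit* is a nonzero vector of minimal support in $\ker A$. We use two facts.

* **(K1)** If $y$ is a basic solution of $Ay=b$ and $d$ is any solution, then $\|y\|_\infty\le\kappa\|d\|_1$. This holds because $y_B=A_B^{-1}Ad$.
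* **(K2)** If $g$ is a circuit and $g_j\ne0$, then $\|g\|_\infty\le\kappa|g_j|$. To see this, extend the rest of the support of $g$ to a basis $B$, so that $g_B=-g_jA_B^{-1}a_j$.

The plan is to create property (2) by relaxing the sign constraints at random, and then to run the outer loop of Tardos [18].

Suppose that (1) has an optimum, and use the objective list $c,e_1,\dots,e_n$. It defines a total order $\prec$ on $\mathbf R^n$ that is invariant under translation and positive scaling. The $\prec$-least feasible point $x^*$ exists, and it is an optimal vertex of (1).

For $\xi\ge0$, let $x^\xi$ be the $\prec$-least point of $\{x:Ax=b,\ x\ge-\xi\}$. It exists, since otherwise this polyhedron would have a recession direction $g\prec0$, and $x^*+g\prec x^*$ would be feasible for (1).

Part (i) of the next lemma is the proximity argument of Cook et al. [5]. Part (ii) is an isolation argument in the style of Beier and Vöcking [1].

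**Lemma 6.1** *(i) $\|x^\xi-x^*\|_\infty\le\kappa\|\xi\|_1$.*

*(ii) Let $\delta>0$, and let the $\xi_j$ be independent and uniform on $\{\delta,2\delta,\dots,K\delta\}$. With probability at least $1-n/K$, every entry of $x^\xi+\xi$ is zero or at least $\delta$.*

Proof. (i) Take a conformal decomposition of $x^\xi-x^*$: a sum of circuits whose nonzero entries agree in sign with $x^\xi-x^*$. Let $g$ be one of these circuits. Each coordinate of $x^\xi-g$ lies between those of $x^*$ and $x^\xi$. So $x^\xi-g$ is feasible for the relaxed problem, and hence $g\prec0$.

Consequently $x^*+tg$ is infeasible for (1) for every $t>0$. There is therefore an index $j$ with $x_j^*=0$ and $g_j<0$, and we assign $g$ to one such $j$. For the circuits assigned to $j$, the values $|g_j|$ sum to at most $-x^\xi_j\le\xi_j$. Summing (K2) over all circuits gives the claim.

(ii) Fix all coordinates of $\xi$ except $\xi_j$. Whenever $x_j^\xi+\xi_j>0$, convexity shows that $x^\xi$ is also the $\prec$-least point of the problem with constraint $j$ removed. That point does not depend on $\xi_j$. So at most one of the $K$ values of $\xi_j$ gives $0<x^\xi_j+\xi_j<\delta$. A union bound over $j$ completes the proof. □

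**Theorem 6.1** *Suppose that (1) has an optimum and that $A$ has circuit imbalance at most $\kappa$. For arbitrary real $b$ and $c$, a randomized algorithm finds an exact optimal vertex with probability at least $1-1/n$. It makes $O(mn\log n\kappa)$ pivots and uses*

$$O\bigl(\min\{m^2n^2,\ mn^{2.53}\}\cdot\log n\kappa\bigr)$$

*arithmetic operations.*

Proof. If $b=0$, then the vertex $x^*$ is zero. Otherwise we find an index $j$ with $x_j^*>0$ as follows.

Take any basic solution $d$ of $Ad=b$, feasible or not, and put $\alpha=\|d\|_1/(n^2\kappa)>0$. Applying (K1) to $d$ and to $x^*$ gives

$$\alpha\le\|x^*\|_\infty\le n^2\kappa^2\alpha.$$

Let $K$ be the power of two in $[n^3,2n^3)$, put $\delta=\alpha/(4n\kappa K)$, and draw $\xi$ as in Lemma 6.1(ii). By Lemma 6.1(i),

$$\|x^\xi-x^*\|_\infty\le\kappa nK\delta=\alpha/4. \tag{10}$$

The vector $u=(x^\xi+\xi)/\delta$ is the $\prec$-least solution of

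$$Au=(b+A\xi)/\delta,\qquad u\ge0.$$

Its entries are at most

$$(n^2\kappa^2+\tfrac14)\cdot4n\kappa K+K\le 6n^3\kappa^3K=:\Gamma.$$

With probability at least $1-1/n^2$, its nonzero entries are also at least one. In that event this LP has range $\Gamma$, and the method of Section 3.2 computes $u$, and hence $x^\xi$, in $O(n\log n\kappa)$ pivots. We abort if a step is undefined or the pivot bound is exceeded.

Let $j$ index a largest entry of $x^\xi$. By (10), $x_j^\xi\ge3\alpha/4$, and so $x_j^*\ge\alpha/2>0$.

Since $x^*$ is a vertex, $a_j\ne0$. Make $j$ basic, use its tableau row to eliminate $x_j$ from the other equations and from all objectives, and drop the constraint $x_j\ge0$. That constraint is slack at $x^*$. By convexity, the unique lexicographic optimum of the smaller LP is $x^*$ with coordinate $j$ omitted.

The smaller LP has $m-1$ equations, and its objectives still define a total order. Its tableaux are submatrices of tableaux of $A$, so $\kappa$ is still a valid bound. We repeat the argument, keeping the original $n$ in all parameters and cost bounds.

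After at most $m$ rounds the right-hand side is zero or empty. The remaining coordinates of $x^*$ are then zero, and back substitution gives the others. The total failure probability is at most $m/n^2\le1/n$.

The first tableau costs $O(m^2n)$ operations and each elimination costs $O(n^2)$. Theorem 5.1 bounds the rest. □

For feasibility, neither the factor $m$ nor the randomization is needed.

**Corollary 6.1** *If $A$ has circuit imbalance at most $\kappa$, then for any real $b$ one can decide deterministically whether $Ax=b$, $x\ge0$ has a solution in $O(n^{2.53}\log n\kappa)$ operations.*

Proof. Compute a solution of $Ad=b$ and a basis of $\ker A$, in $n^{\omega+o(1)}$ operations. By Farkas's lemma, the system is infeasible exactly when

$$\min\{d^Tu:\ u\perp\ker A,\ \ e^Tu+\tau=n\kappa,\ \ u\ge0,\ \tau\ge0\}$$

is negative.

At a vertex of this polytope, either $u=0$, or $\tau=0$ and $u$ has minimal support in the row space of $A$. In the second case, the columns $a_l$ with $u_l=0$ span a hyperplane of $\mathbf R^m$. For any $i$ with $u_i>0$, a basis of that hyperplane chosen from these columns, together with $a_i$, gives a tableau having $u/u_i$ as a row. So the nonzero entries of $u$ are within a factor $\kappa$ of each other. They sum to $n\kappa$, and hence lie in $[1,n\kappa]$. The LP has range $n\kappa$, and Theorem 5.1 applies. □

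### 6.2 Transient problems

Section 5 of [22] considers undiscounted MDPs with transient substochastic transition matrices. Suppose that every policy has a substochastic matrix $Q$ with spectral radius at most $\gamma<1$.

A diagonal entry of a nonnegative matrix is at most its spectral radius, so $(Q^t)_{ii}\le\gamma^t$. The expected number of visits to state $i$ is thus at most $1/(1-\gamma)$ when the process starts at $i$, and it is no larger from any other state. The entries of $(I-Q)^{-1}e$ therefore lie in $[1,m/(1-\gamma)]$. Corollary 4.1 and Theorem 5.1 hold for these problems unchanged. This includes MDPs whose discount rates depend on the action and are at most $\gamma$.

### 6.3 Limits of the results

The method is not a simplex method, since its iterates need not be vertices or even feasible. It says nothing new about Dantzig's rule or Howard's iteration.

Its bound for MDPs still contains $\log\frac1{1-\gamma}$, so it is strongly polynomial only when $1-\gamma\ge2^{-\mathrm{poly}(n)}$. Path-following methods applied directly to the LP cannot remove all dependence on $\gamma$ [24]. Theorem 6.1 needs randomization and a known bound on $\kappa$, which the algorithm of [7] does not.

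Three questions remain. Can the exponent $2.53$ be lowered to $\omega$, which is now known to be at most $9/4$ [15]? Can the factor $m$ be removed from Theorem 6.1? Can an MDP be solved with a nearly linear number of rank-one updates, independently of its discount rate?
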